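# Learning the ranking of the faithfulness constraints without alternations: A smoothed result on restrictiveness

Claude

*Autonomous unpublished manuscript*

Infants know a good deal about which forms their language allows before they can recognize its alternations (Jusczyk et al. 1993, Hayes 2004). A model of this stage within Optimality Theory (OT; Prince and Smolensky 2004) must use licit forms alone to find a ranking that is *restrictive*, admitting nothing that the adult grammar forbids. Prince and Tesar (2004) and Hayes (2004) trace the difficulty to the ranking among the faithfulness constraints. Magri (2013a) proves that error-driven learning is restrictive, under conditions on the typology and on constraint promotion, for the *$\mathscr F$-simple* patterns, which need no such ranking. He also reports that the problem is easy when that ranking is supplied in advance. The general problem is NP-complete (Magri 2013b). Later work on the error-driven model addresses constraint promotion and the choice of losers (Magri 2014, Magri and Kager 2015). Can a learner efficiently *discover* the ranking of the faithfulness constraints from licit forms?

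One proposal is to use frequencies. If inputs come from a rich base, a grammar predicts how often each surface form occurs, and grammars can be compared by likelihood, entropy or description length (Jarosz 2006, Riggle 2006, Rasin and Katzir 2016). I know of no polynomial guarantee for these methods. Section 1 describes a simple learner in this tradition, which stores no words and keeps only running averages. Section 2 shows what it is up against. In a standard feature typology, the share of $\mathscr F$-simple patterns tends to zero as features are added. Moreover, frequencies drawn from a uniform base leave the problem NP-hard.

Section 3 shows that this hardness depends on exact coincidences in the base. The main result, theorem 3 in section 4, says that it disappears under three conditions:

- Faithfulness constraints are IDENT constraints that never tie two candidates differing on the material they protect, as is the case for binary features of a segment.
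- The learner can sample the base from which the adult's inputs are drawn.
- That base has undergone a small random perturbation.

Then, for any markedness constraints and any target ranking, the learner recovers the exact phonotactics with high probability. It also recovers the repair of every illicit form, without ever observing a repair. Its data and its number of OT evaluations are polynomial in the size of the constraint set and its violation counts, the inverse size of the perturbation, the inverse failure probability, and a quantity $1/\mu$. A learner that is *shown* the underlying forms already needs on the order of $1/\mu$ examples. Theorem 4 removes the dependence on $\mu$ for approximate learning of hierarchies with a bounded number of strata. Sections 5 and 6 contain the proofs. Section 7 shows that the condition on ties cannot be dropped, and section 8 concludes.

## 1. The counting model of the acquisition of phonotactics

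A typology consists of a finite set $U$ of underlying forms, a finite nonempty set of surface candidates for each $u\in U$, and $n$ constraints. Of these, $m$ are markedness constraints, which see only the candidate, and $f\ge1$ are faithfulness constraints. Any two candidates of the same underlying form differ on some constraint. A ranking therefore determines a *phonology* $G$, which maps each $u$ to its winner. Its *language* is the set $G(U)$ of licit forms.

**Assumption 1 (Sharpness)** *There are $d$ sites, and every form $x$, underlying or surface, has a value $x_t\in\{0,1\}$ at each site $t$. The sites are partitioned into nonempty sets $T_F$, one for each faithfulness constraint $F$, such that: **(a)** $F$ has the shape (1), with positive integer weights $w_t$; **(b)** two candidates of $u$ that tie on $F$ agree at every site in $T_F$.* ■

(1) $\quad F(u,y)=\sum_{t\in T_F}w_t\,|u_t-y_t|$

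A site is any yes/no property, such as the voicing of a segment or of the first onset of a word. Two sites may record the same property. Condition (b) is automatic for a constraint with a single site. The assumption thus covers segment inventories with one IDENT constraint per binary feature, and word templates with one per feature and position. A constraint on $k$ sites is sharp under the weights $w_t=2^k+2^{t-1}$ for $t=1,\dots,k$, which count mismatches first and break ties by position.

The markedness constraints and the candidate sets are arbitrary. Let $V$ be an upper bound on every markedness violation count and on every sum $\sum_{t\in T_F}w_t$.

The next assumption is the probabilistic reading of Richness of the Base found in Jarosz (2006).

**Assumption 2 (Shared base)** *There is a probability distribution $B$ on $U$, the base, which gives every underlying form positive probability. The learner hears the forms $G(u)$, where $G$ is the target phonology and the $u$'s are drawn independently from $B$. It never sees these $u$'s, but it can draw underlying forms of its own from $B$.* ■

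Each constraint comes with *statistics*, which are functions from surface forms to $[0,1]$. The only statistic of a markedness constraint $M$ is $M(y)/V$. The statistics of a faithfulness constraint $F$ are the values $y_t$ for $t\in T_F$. There are $K=m+d$ statistics in all.

A *prefix* $R$ is a sequence of distinct constraints, read as the top of a ranking. Write $RC$ for $R$ followed by $C$. Let $S_R(u)$ be the set of candidates of $u$ that survive when the constraints of $R$ are applied in order. Let $g_{R,C}(u)$ be any member of $S_{RC}(u)$. It can be found with one OT evaluation, by completing $RC$ to a ranking. By assumption 1(b), the statistics of $C$ do not depend on which member is chosen.

(2) *The counting learner*, with sample size $N$, $r\le n$ stages, and tolerances $\tau_1,\dots,\tau_r$

 a. Hear $N$ forms and keep the average of each statistic. Let $R$ be empty.

 b. At stage $i$, draw $N$ fresh underlying forms from $B$. For each $C$ outside $R$, average the statistics of $C$ over the resulting forms $g_{R,C}(u)$.

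 c. Say that $C$ *passes* if each of these averages is within $\tau_i$ of the average heard. Append all passing constraints to $R$, in a fixed order, and go on to the next stage.

 d. After stage $r$, append any remaining constraints and return $R$.

The learner asks of each constraint whether ranking it next would reproduce the ambient frequency of the structures that it governs. It needs $2K$ counters, the current prefix, and at most $n^2N$ OT evaluations. These take polynomial time when the candidates are listed, although evaluation can be hard under more compact representations (Eisner 2000).

The stages follow Recursive Constraint Demotion (RCD; Tesar and Smolensky 1998), and the comparison of observed with expected counts is familiar from maximum entropy learning (Goldwater and Johnson 2003, Hayes and Wilson 2008). The new difficulty is that the adult's faithfulness violations cannot be counted, because the adult's inputs are hidden.

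## 2. The problem of the ranking of the faithfulness constraints

Magri (2013a) calls a language $\mathscr F$-simple if it is generated by all refinements of some partial ranking that leaves the faithfulness constraints mutually unranked. He observes that such a language is generated by a ranking of the shape $\mathscr M_{\rm top}\gg\mathscr F\gg\mathscr M_{\rm bottom}$. He also suggests that most languages in a typology are of this kind, so that the hard cases would form a small residue. Asymptotically, the opposite holds in a very ordinary typology.

**Theorem 1** *Let the forms be all combinations of $f$ binary features, each form a candidate of every form. Let the constraints be one IDENT per feature and all bans on one feature value or on a pair of values of distinct features. The fraction of the languages of this typology that are $\mathscr F$-simple is at most $2^{-(1/4-o(1))f^2\log_2f}$.* ■

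*Proof.* There are $2f^2$ markedness constraints. The language of $\mathscr M_{\rm top}\gg\mathscr F\gg\mathscr M_{\rm bottom}$ is the set of forms that survive $\mathscr M_{\rm top}$. Each constraint of $\mathscr M_{\rm top}$ removes either all of its remaining violators or nothing. The language is thus the set of forms satisfying some subset of the markedness constraints. Hence at most $2^{2f^2}$ languages are $\mathscr F$-simple.

Let $h=\lfloor f/2\rfloor$, and pick distinct features $a_1,\dots,a_h,b_1,\dots,b_h$. Rank the constraints IDENT$[a_i]$ on top. Below them, for each $j$, choose a permutation $\pi$ of $1,\dots,h$ and place the block

$$*[+a_{\pi(1)},-b_j]\ \gg\ *[+a_{\pi(2)},+b_j]\ \gg\ *[+a_{\pi(3)},-b_j]\ \gg\ \cdots\ \gg\ *[+b_j].$$

All other constraints go at the bottom. Every combination of the $a$'s then occurs in the language. The feature $b_j$ is $+$ exactly when the first $a_i$ with value $+$, in the order $\pi$, has an odd position.

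Forms with one such $a_i$ reveal the parity of its position. Forms with two reveal the order of any two features whose positions have opposite parity. Since consecutive positions have opposite parity, this determines $\pi$. There are therefore at least $(h!)^h$ languages, and the bound follows. □

Frequencies by themselves do not solve the remaining cases. The next theorem extends Magri's (2013b) intractability result to a learner that has them.

**Theorem 2** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner finds a ranking that generates the target language with probability $2/3$ in every explicitly listed typology satisfying assumptions 1 and 2. This holds even with a uniform base, single-site IDENT constraints, and one markedness constraint.* ■

*Proof.* Given a 3-CNF formula, introduce a site and an IDENT constraint for each literal. The forms fall into disjoint classes, and the candidates of a form are the members of its class.

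- Each variable has a class of four forms, with values $00,01,10,11$ at the sites of its two literals.
- Each clause has a class of two forms, with values $000$ and $111$ at the sites of its literals.

All other site values are $0$. The markedness constraint $M$ penalizes $01$ and $10$ in the variable classes and $111$ in the clause classes. Let $L$ consist of all forms other than the $01$'s and $10$'s.

Suppose that a ranking generates $L$. It cannot have both literals of a variable above $M$, since $01$ would then surface. It has some literal of each clause above $M$, since $111$ would otherwise not surface. Making the literals above $M$ true therefore satisfies the formula.

Conversely, given a satisfying assignment, rank the true literals above $M$ and the false ones below. This ranking generates $L$. Under the uniform base, its outputs can be sampled by choosing a class in proportion to its size and then choosing the all-$0$ or the all-$1$ form with equal probability. This procedure does not depend on the assignment.

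We can thus run the learner on such data for its allotted time and check the assignment given by its answer. This decides satisfiability in randomized polynomial time with one-sided error. □

## 3. Tilted bases

Consider the voicing typology of Lombardi (1999) and Prince and Tesar (2004), as used by Magri (2013a). Its forms are *pa, ba, sa, za, apsa, apza, absa, abza*, and candidates differ only in voicing. The constraint $F_1$ protects voicing in stops and $F_2$ protects it in fricatives. Let AGREE be ranked above both, and the bans on voiced obstruents below both. The two orders of $F_1$ and $F_2$ give the same language but different repairs.

(3) a. $F_1\gg F_2$: /apza/ → [apsa], /absa/ → [abza]

  b. $F_2\gg F_1$: /apza/ → [abza], /absa/ → [apsa]

Under a uniform base, they also give the same frequencies. In (3a), for instance, as many fricatives gain voicing as lose it, so the violations of $F_2$ leave no trace.

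Now multiply the weight of each input with a voiced stop by $e^{\theta_1}$, and of each input with a voiced fricative by $e^{\theta_2}$. The odds of [abza] against [apsa] become $e^{\theta_1}$ under (3a) and $e^{\theta_2}$ under (3b). Unless $\theta_1=\theta_2$, the licit forms reveal which constraint is ranked higher. The coincidence that hides the ranking here is the one that hides the satisfying assignment in theorem 2.

In general, let $B_0$ be any *reference base* with full support on $U$. Its sites may be correlated in any way. A *tilt* $\theta\in\mathbb R^d$ defines the base (4).

(4) $\quad B_\theta(u)\ \propto\ B_0(u)\,\exp\big(\sum_t\theta_tu_t\big)$

The typology, the target ranking and $B_0$ will be arbitrary, while $\theta$ is drawn uniformly from a small cube $[-\sigma,\sigma]^d$. This is a smoothed analysis in the sense of Spielman and Teng (2004). Kalai, Samorodnitsky and Teng (2009) perturb input distributions in a similar way for supervised learning. Recovering an order from knowledge of the distribution of hidden inputs also has a parallel in causal inference (Peters and Bühlmann 2014).

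Two parameters of the target enter the bounds. Define the *error* of a prefix as the probability that it eliminates the true winner:

(5) $\quad \mathrm{err}(R)=B\{u: G(u)\notin S_R(u)\}.$

Let $H_0$ be the empty prefix. Obtain $H_i$ by appending to $H_{i-1}$, in the fixed order of (2c), every remaining constraint $C$ with $\mathrm{err}(H_{i-1}C)=0$. These are the strata that RCD would build from all the mappings of $G$. They do not depend on $\theta$, because every base has full support. Their number $D\le n$ is the *depth* of the target, and $H_i=H_D$ for $i>D$.

The *separation* $\mu$ is the least value of $B\{u:G'(u)\ne G(u)\}$ over the other phonologies $G'$ of the typology. If there is no other phonology, set $\mu=1$.

## 4. Restrictiveness of the counting model on arbitrary target rankings

Fix $\sigma,\delta\in(0,1]$ and put

(6) $\quad \Lambda=\ln\dfrac{8K(n+1)}{\delta},\qquad \eta=\sqrt{\dfrac{2\Lambda}{N}}.$

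**Theorem 3** *Suppose that assumptions 1 and 2 hold with $B=B_\theta$. Fix any target ranking and any reference base. For all $\theta\in[-\sigma,\sigma]^d$ outside a set of relative volume at most $\delta$, the following holds. Run the counting learner with $n$ stages and all tolerances equal to $\eta$. If*

(7) $\quad N>200\,\Lambda\left(\dfrac{d\,D\,V}{\sigma\,\delta\,\mu}\right)^{2},$

*then with probability at least $1-\delta$ the ranking returned has exactly the target phonology. In particular, it generates exactly the target language.* ■

The learner needs no knowledge of $D$, $\mu$, or the ranking of the faithfulness constraints. The dependence on $\mu$ is not a price paid for the lack of alternations.

**Proposition 1** *Let $G'$ be a phonology that differs from $G$ with probability $\mu>0$. A learner that sees $N$ pairs of an underlying form and its surface form, and identifies each of $G$ and $G'$ with probability $2/3$, needs $N\ge1/(3\mu)$.* ■

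*Proof.* Feed both phonologies the same inputs. The two data sets coincide with probability at least $1-N\mu$, so the two success probabilities sum to at most $1+N\mu$. □

Under the conditions of theorem 3, then, seeing the underlying forms can improve the data requirement of exact learning at most polynomially.

The separation is easy to bound in two cases. If $B_0$ is uniform and $\sigma=1/d$, every input has probability at least $e^{-2}/|U|$, so $\mu$ is at least that large. For fixed $\delta$ and $V$, learning then takes time polynomial in the size of the listed typology. The instances of theorem 2 are thus hard at $\theta=0$ and easy at most points close to it. The second case allows exponentially many inputs.

**Proposition 2** *Let $U$ consist of all combinations of $f$ binary features, all with the same candidate set. Let the faithfulness constraints be one IDENT per feature, let $B_0$ be uniform, and let $\theta\in[-1,1]^f$. Then $\mu\ge p/4$, where $p$ is the frequency of the rarest licit form.* ■

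For such inventories, the data needed to learn all the repairs are polynomially related to the data needed to hear each licit segment once.

The exceptional tilts in theorem 3 depend on the target, whereas the base is meant to be common to all languages. By Markov's inequality, for any distribution over targets, all but a fraction $\sqrt\delta$ of the tilts work for all but a fraction $\sqrt\delta$ of the targets. If no rate is required, one base serves every target.

**Corollary 1** *Under assumption 1, for every reference base and almost every $\theta\in\mathbb R^d$, any two rankings whose outputs have the same expected values for the $K$ statistics have the same phonology.* ■

With long words, two phonologies may differ only on very rare inputs, so that $\mu$ is tiny. It is then natural to ask for approximate learning. Let $\rho_r=B\{u:|S_{H_r}(u)|>1\}$ be the probability that the top $r$ strata of the target leave the winner undecided. Note that $\rho_r=0$ for $r\ge D$.

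**Theorem 4** *Suppose that assumptions 1 and 2 hold with $B=B_\theta$. Fix any target ranking, any reference base, $1\le r\le n$ and $\varepsilon\in(0,1]$. Draw $\theta$ uniformly from $[-\sigma,\sigma]^d$. Run the counting learner for $r$ stages, with the random tolerances defined in section 6 and with*

(8) $\quad N\ge128\,\Lambda\left(\dfrac{n\,r\,Q^{r}}{\delta\,\varepsilon}\right)^{2},\qquad\text{where } Q=\dfrac{20\,n\,d\,V\,(3n)^r}{\sigma\delta}.$

*With probability at least $1-\delta$ over the tilt, the data and the learner's choices, the phonology returned differs from the target on inputs of total probability at most $\varepsilon+\rho_r$.* ■

In particular, the learned grammar produces an illicit form with probability at most $\varepsilon+\rho_r$. For targets of any fixed depth, this is polynomial learning with no condition on the separation. The hard targets of theorem 2 have depth at most three.

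## 5. Proof of theorem 3

The first lemma collects the ranking logic behind RCD.

**Lemma 1** *Suppose that $G(u)\in S_R(u)$.*

*(a) $S_R(u)$ is the set of candidates that tie with $G(u)$ on every constraint of $R$.*

*(b) If $G(u)\in S_{RC}(u)$ for each $C$ in some set of constraints, then $G(u)$ survives $R$ followed by that set in any order.*

*(c) If $C$ is the highest constraint of the target ranking that is not in $R$, then $G(u)\in S_{RC}(u)$.* ■

*Proof.* The survivors are the candidates with the lexicographically least vector of violations on $R$, which gives (a). In (b), $G(u)$ minimizes each $C$ over $S_R(u)$, and hence over any subset that contains it. For (c), a member of $S_R(u)$ ties with $G(u)$ on everything that the target ranks above $C$. If it did better on $C$, it would beat $G(u)$. □

By (b), every $H_i$ has error zero. By (c), each step adds a constraint until none is left. Hence $D\le n$, and $H_D$ is a ranking with phonology $G$.

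**Lemma 2** *If $\mathrm{err}(R)>0$, then $\mathrm{err}(R)\ge\mu$.* ■

*Proof.* Complete $R$ with the remaining constraints in their target order. By repeated use of lemma 1(c), the resulting phonology agrees with $G$ wherever $G(u)\in S_R(u)$. It disagrees with $G$ everywhere else. □

The error of a prefix cannot be observed. What the learner estimates is the *discrepancy* (9), where $s$ ranges over the statistics of $C$ and expectations are over $u\sim B_\theta$.

(9) $\quad \Delta(R,C)=\max_s\big|\,\mathbb E[s(G(u))]-\mathbb E[s(g_{R,C}(u))]\,\big|$

A faithfulness constraint can have a large error and no discrepancy, if changes from $0$ to $1$ cancel changes from $1$ to $0$. The next lemma says that such cancellation is rare.

**Lemma 3** *Let $0<\gamma\le1/2$. Fix a function $h:U\to\mathbb R$, a site $t$, and all coordinates of $\theta$ other than $\theta_t$. The values of $\theta_t$ for which*

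$$|\mathbb E[h(u)]|<\gamma\,\big|\mathbb E[(1-2u_t)h(u)]\big|$$

*form a set of length at most $5\gamma$.* ■

*Proof.* Split the sums according to the value of $u_t$. The two expectations become

$$\frac{\alpha+\beta e^{\theta_t}}{Z}\qquad\text{and}\qquad\frac{\alpha-\beta e^{\theta_t}}{Z},$$

where $Z>0$ is the normalizing factor and $\alpha,\beta$ do not depend on $\theta_t$. If $\alpha\beta\ge0$, the first is at least as large as the second in absolute value, and the set is empty.

Otherwise, put $\theta^*=\ln(-\alpha/\beta)$. The ratio of the absolute values is $\tanh(|\theta_t-\theta^*|/2)$. It is below $\gamma$ on an interval of length $4\,\mathrm{artanh}\,\gamma\le5\gamma$. □

For a prefix $R$, a faithfulness constraint $F$ outside $R$, and $t\in T_F$, put

$$h_{R,t}(u)=G(u)_t-g_{R,F}(u)_t.$$

This function does not depend on $\theta$. Call $\theta$ *$\gamma$-good for $R$* if (10) holds for all such $F$ and $t$.

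(10) $\quad |\mathbb E[h_{R,t}(u)]|\ \ge\ \gamma\,\big|\mathbb E[(1-2u_t)h_{R,t}(u)]\big|$

The central step is that, at a good tilt, the audible discrepancy controls the hidden error.

**Lemma 4** *Let $C$ be a constraint outside the prefix $R$.*

*(a) $\Delta(R,C)\le\mathrm{err}(RC)$.*

*(b) If $\theta$ is $\gamma$-good for $R$, with $0<\gamma\le1$, then*

$$\mathrm{err}(RC)\le\frac V\gamma\,\Delta(R,C)+(V+1)\,\mathrm{err}(R).\quad■$$

*Proof.* If $G(u)\in S_{RC}(u)$, then $G(u)$ and $g_{R,C}(u)$ tie on $C$, so they agree on the statistics of $C$. For a faithfulness constraint, this is assumption 1(b). On other inputs, the statistics differ by at most $1$. This proves (a).

For (b), consider the adult's excess violations

$$e(u)=C(u,G(u))-C(u,g_{R,C}(u)).$$

If $G(u)$ survives $RC$, then $e(u)=0$. If it survives $R$ but not $RC$, then $e(u)\ge1$. If it does not survive $R$, then $e(u)\ge-V$. Therefore

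(11) $\quad \mathbb E[e]\ \ge\ \mathrm{err}(RC)-(V+1)\,\mathrm{err}(R).$

If $C$ is a markedness constraint, then $\mathbb E[e]\le V\Delta(R,C)$ by the definition of its statistic. If $C$ is a faithfulness constraint, use the identity $|u_t-y_t|=u_t+(1-2u_t)y_t$. Together with (1) and (10), it gives

$$\mathbb E[e]=\sum_{t\in T_C}w_t\,\mathbb E[(1-2u_t)h_{R,t}(u)]\ \le\ \frac1\gamma\sum_{t\in T_C}w_t\,|\mathbb E[h_{R,t}(u)]|\ \le\ \frac V\gamma\,\Delta(R,C).$$

In both cases, the claim follows from (11). □

**Lemma 5** *For any tilt and any tolerances, with probability at least $1-\delta/4$, every discrepancy that the learner estimates is within $\eta$ of its true value.* ■

*Proof.* The learner forms at most $K(n+1)$ averages. Given the earlier stages, each is an average of $N$ independent variables in $[0,1]$, since every stage draws fresh inputs. By Hoeffding's (1963) inequality, it misses its mean by more than $\eta/2$ with probability at most $2e^{-N\eta^2/2}=\delta/(4K(n+1))$. Take a union bound. Each estimated discrepancy is a maximum of absolute differences between two such averages. □

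*Proof of theorem 3.* Put $\gamma=\sigma\delta/(5dD)$. The prefixes $H_0,\dots,H_{D-1}$ do not depend on $\theta$, and they involve at most $dD$ conditions (10). By lemma 3, each condition fails on a fraction at most $5\gamma/(2\sigma)$ of the cube. So all but a fraction $\delta/2$ of the tilts are $\gamma$-good for all these prefixes. Fix such a tilt, and assume the event of lemma 5. Condition (7) says that $2\eta<\gamma\mu/V$.

Suppose that the learner enters stage $i\le D$ with the prefix $H_{i-1}$, as it does for $i=1$. Let $C$ be an unranked constraint.

- If $C$ belongs to $H_i$, then $\Delta(H_{i-1},C)=0$ by lemma 4(a). The estimate is at most $\eta$, and $C$ passes.
- Otherwise, $\mathrm{err}(H_{i-1}C)\ge\mu$ by lemma 2. Since $\mathrm{err}(H_{i-1})=0$, lemma 4(b) gives $\Delta(H_{i-1},C)\ge\gamma\mu/V>2\eta$. The estimate exceeds $\eta$, and $C$ does not pass.

The learner thus leaves stage $i$ with $H_i$. It returns $H_D$, whose phonology is $G$. □

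*Proof of corollary 1.* By lemma 3, the tilts that are not $\gamma$-good for a given target and prefix for any $\gamma>0$ form a null set. There are finitely many targets and prefixes. Outside the union of these null sets, lemma 4 shows that an unranked $C$ belongs to $H_i$ exactly when $\Delta(H_{i-1},C)=0$. The discrepancy depends on the target only through the expected statistics. By induction, these determine every $H_i$, and hence $G$. □

*Proof of proposition 2.* Fix a licit form $y$. For a prefix $R$, let $Y_R$ be the set of candidates that tie with $y$ on the markedness constraints of $R$ and agree with $y$ on the features whose IDENT is in $R$. Whenever $y$ survives $R$ on an input, the survivors are exactly $Y_R$.

Go down the target ranking. Whether $y$ survives a markedness constraint over $Y_R$ does not depend on the input. It survives IDENT$[t]$ exactly when $u_t=y_t$ or feature $t$ is constant on $Y_R$. Hence $G^{-1}(y)$ is obtained by fixing some features at their values in $y$ and leaving the others free.

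Now take a ranking with a phonology other than $G$. Let $R$ be its longest prefix of error zero, and let $C$ be its next constraint. It suffices to show that $\mathrm{err}(RC)\ge p/4$. Choose $u$ such that $y=G(u)$ does not survive $RC$.

If $C$ is a markedness constraint, $y$ is eliminated on all of $G^{-1}(y)$, which has probability at least $p$. If $C$ is IDENT$[t]$, then $u_t\ne y_t$, so $t$ is free in $G^{-1}(y)$. The form $y$ is eliminated on every member of $G^{-1}(y)$ that has the value $u_t$ at $t$. Under $B_\theta$, the features are independent and each value has probability at least $1/(1+e)>1/4$. These members thus have probability at least $p/4$. □

## 6. Proof of theorem 4

Without a separation, the learner will accept some constraints with a small positive error. This raises two difficulties. Early errors contaminate later tests, which calls for increasing tolerances. Also, the prefixes tested now depend on $\theta$, so lemma 3 cannot be applied to a fixed list of them.

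Put

$$\gamma=\frac{\sigma\delta}{5d(3n)^r},\qquad b_i=\varepsilon\,Q^{\,i-r}\quad(i=0,\dots,r),$$

and note that $Q=4nV/\gamma$. The learner draws the tolerances independently, with $\tau_i$ uniform in $[b_{i-1},2b_{i-1}]$. Random thresholds are a known way to make the outcome of statistical tests insensitive to sampling noise (Impagliazzo et al. 2022).

Define the *ideal run* as the run of (2) in which $C$ passes exactly when $\Delta(R,C)\le\tau_i$. Its prefixes $R_0,\dots,R_r$ depend only on the tilt and the tolerances.

**Lemma 6** *With probability at least $1-\delta/4$, the tilt is $\gamma$-good for each of $R_0,\dots,R_{r-1}$.* ■

*Proof.* Fix the tolerances, a site $t$, and all coordinates of the tilt other than $\theta_t$. I count the prefixes that the ideal run can reach as $x=e^{\theta_t}$ varies.

For fixed $R$ and $C$, each difference of expectations in (9) has the form $(a+bx)/(a'+b'x)$, with a positive denominator. Bounding its absolute value by $\tau_i$ imposes two linear inequalities on $x$. So the values of $x$ at which $C$ passes after $R$ form an interval, possibly empty.

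As $x$ increases, each of the at most $n$ unranked constraints therefore changes status at most twice. A given prefix thus has at most $2n+1\le3n$ successors at a given stage. It follows that $R_0,\dots,R_{r-1}$ always lie in a family of at most

$$\sum_{i<r}(3n)^i\le\tfrac12(3n)^r$$

prefixes, and this family does not depend on $\theta_t$.

Apply lemma 3 to each member of the family. Condition (10) at site $t$ fails for some member with probability at most

$$\tfrac12(3n)^r\cdot\frac{5\gamma}{2\sigma}=\frac{\delta}{4d}.$$

Average over what was fixed, and sum over the $d$ sites. □

**Lemma 7** *If the tilt is $\gamma$-good for $R_0,\dots,R_{r-1}$, then for every $i\le r$, the prefix $R_i$ contains all the constraints of $H_i$, and $\mathrm{err}(R_i)\le b_i$.* ■

*Proof.* Both claims hold for $i=0$. Assume them for $R=R_{i-1}$.

Let $C$ belong to $H_i$ but not to $R$. If $G(u)\in S_R(u)$, then $S_R(u)\subseteq S_{H_{i-1}}(u)$ by lemma 1(a). The form $G(u)$ minimizes $C$ over the larger set, so it survives $RC$. Lemma 4(a) now gives

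$$\Delta(R,C)\le\mathrm{err}(RC)=\mathrm{err}(R)\le b_{i-1}\le\tau_i.$$

Thus $C$ passes, which proves the first claim.

Any constraint $C$ that passes has $\Delta(R,C)\le2b_{i-1}$. By lemma 4(b),

$$\mathrm{err}(RC)\le\Big(\frac{2V}\gamma+V+1\Big)b_{i-1}\le\frac{4V}{\gamma}\,b_{i-1}.$$

If some constraint passes, lemma 1(b) bounds $\mathrm{err}(R_i)$ by the sum of these errors, which is at most $Qb_{i-1}=b_i$. If none passes, $R_i=R$ and the bound holds already. □

*Proof of theorem 4.* The discrepancies tested at stage $i$ of the ideal run do not depend on $\tau_i$. Each of them is therefore within $\eta$ of $\tau_i$ with probability at most $2\eta/b_0$. There are at most $nr$ tests, and (8) gives $\eta\le\delta b_0/(8nr)$. So with probability at least $1-\delta/4$, no discrepancy of the ideal run is within $\eta$ of its tolerance.

This event and those of lemmas 5 and 6 hold together with probability at least $1-\delta$. When they do, the actual run makes the same decisions as the ideal run, by induction on the stages. Lemma 7 then shows that its prefix $R_r$ contains $H_r$ and has error at most $\varepsilon$.

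Outside a set of inputs of probability $\varepsilon+\rho_r$, we therefore have

$$G(u)\in S_{R_r}(u)\subseteq S_{H_r}(u)=\{G(u)\}.$$

On these inputs, every completion of $R_r$ selects $G(u)$. □

## 7. The role of the assumptions

Theorem 2 shows that the tilt cannot be dropped. Some knowledge of the base is needed as well. Any distribution with support $G(U)$ is the surface distribution of $G$ under some base, obtained by spreading the probability of each $y$ over $G^{-1}(y)$. With a wholly unknown base, two phonologies with the same language thus cannot be told apart.

Finally, the exclusion of ties in assumption 1(b) cannot be dropped, even for learners with unlimited time and memory.

**Theorem 5** *For every $k$, there is a typology with one markedness constraint and $k$ faithfulness constraints of the shape (1), each with two sites of weight one, and a reference base, with the following properties. For every tilt in $[-1,1]^{2k}$, all targets have $D\le3$ and $\mu\ge e^{-2}/k$. Yet, for any learner that knows the base and hears $N$ forms, and any distribution on these tilts, some target phonology is identified with probability at most $(N+1)/2^k$.* ■

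*Proof.* There are $k$ underlying forms, equally likely under $B_0$. The form $u^j$ has the values $11$ on the sites of $F_j$, and $01$ on the sites of every other faithfulness constraint. Every input has the same two candidates, the all-$0$ form $y^0$ and the all-$1$ form $y^1$. The constraint $M$ penalizes $y^1$.

On the input $u^j$, the constraint $F_j$ prefers $y^1$, and the other faithfulness constraints tie. So $u^j$ surfaces as $y^1$ exactly when $F_j\gg M$. This gives $2^k$ phonologies, each of depth at most three. The probability of $u^j$ is proportional to $e^{\theta_t}$, where $t$ is the first site of $F_j$. This gives the bound on $\mu$.

Fix the tilt. Under any target, the data are $N$ tosses of a coin. The learner's success probabilities, summed over all targets, are therefore at most

$$\sum_{\text{data}}\max_G\Pr\nolimits_G[\text{data}]\ \le\ \sum_{j=0}^N\binom Nj\max_{0\le q\le1}q^j(1-q)^{N-j}\ \le\ N+1.$$

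Average over the tilt, and take the target with the least probability of success. □

## 8. Conclusions

This paper has shown that the ranking of the faithfulness constraints can be learned efficiently from licit forms, provided that faithfulness is sharp and the learner shares a slightly perturbed base with the adult. Under these conditions, the worst-case intractability of phonotactic learning is confined to a small set of bases for each target. It is not confined to a small set of languages by $\mathscr F$-simplicity, which can fail for almost all of them. The frequencies that secure restrictiveness also determine the repairs, so the learner acquires the whole phonology with no lexicon and no alternations.

The result has three limits. The learner must sample the perturbed base itself, and this is a strong idealization of the child's situation. Faithfulness constraints that can tie, including ordinary MAX, DEP and unweighted IDENT over whole words, are not covered. Theorem 5 shows that learning the repairs in the presence of ties requires some further assumption. Finally, theorem 4 is polynomial only for a fixed number of strata. Whether some learner achieves accuracy $\varepsilon$ in polynomial time at every depth, with no dependence on the separation, remains open.
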